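Claude

*Autonomous unpublished manuscript*

UDC 519.21

# CONVERGENCE OF THE ANALYTIC STOCHASTIC APPROXIMATION PROCEDURE TO ORNSTEIN–UHLENBECK PROCESSES ON CARNOT GROUPS

We study the continuous stochastic approximation procedure in $R^d$ whose regression function is real analytic and is switched by a uniformly ergodic Markov jump process. The gain is $a/t$ or another regular gain with power decay. We determine the fluctuations of the procedure on the event that it converges to a root, under one spectral non-resonance condition. For the gain $a/t$ this condition excludes only finitely many values of $a$ at each root, and the root may be unstable, multiple or non-isolated. The noise may be degenerate, and may even vanish at the root. The Lie brackets of the switched vector fields attach a Carnot group to the root. The procedure is represented exactly as a random trajectory of the averaged system, displaced by a dilated path in this group. That path converges stably to a stationary Ornstein–Uhlenbeck process on the group, whose marginal law has a density. Every Carnot group occurs, and asymptotic normality describes only its first layer. As a consequence we find the exact order in probability of every analytic function of the procedure. At sufficiently stable roots we also find its limit law in directions where the error is smaller than $t^{-1/2}$.

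Key words: Stochastic approximation procedure, Markov process, Degenerate noise, Carnot group, Ornstein–Uhlenbeck process, Stable convergence.

## 1. Introduction

Asymptotic normality of stochastic approximation is classical [15]. For the continuous procedure with Markov switching and gain $a/t$, an Ornstein–Uhlenbeck limit on the real line is obtained in [5]. That work assumes a positive noise variance $\rho^2$ at the root, a negative slope $-c$ of the averaged regression function, and $2ac>1$. The passage to $R^d$ is described there as a technical matter.

In $R^d$, however, the first assumption hides a real problem. Switching among $n$ states produces noise of rank at most $n-1$. The linearized drift may spread this noise to further directions. In the directions that it does not reach, a central limit theorem says only that the error is $o(t^{-1/2})$. The other two assumptions fail at multiple roots, on continua of roots, and for small gains.

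Gaussian limits on the event of convergence to a stable root are proved in [17] and, for Markov noise, in [9]. The leading term at a linearly stable root without the condition $2ac>1$ is found in [20]. The averaged procedure near a normally attracting manifold of minima is treated in [6], and a constant gain at flat minima in [19]. These works concern discrete time and require little smoothness. None of them gives the order or the law of the error in the directions missed by the linearized noise.

In this article we solve that problem for the continuous procedure with an analytic regression function, on the event of convergence to any non-resonant root. The limit is again an Ornstein–Uhlenbeck process, but it lives on a nilpotent group, whose dimension may exceed $d$. Its marginal law always has a density. No Lyapunov function, stability condition, or rank condition of Kalman or Hörmander type is assumed.

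Several ideas are borrowed. Lifting vector fields to a nilpotent group goes back to [18], and the Lie algebra (4) below is the osculating algebra of [1], applied to a filtration determined by the switching. Exponential representations of diffusions appear in [4], and nilpotent scaling is used for small-time asymptotics in [8, 16]. Shadowing of stochastic approximation by an averaged trajectory is due to Benaïm and Hirsch (see [3]). Fluctuations about a random limit go back to [10], and non-adapted stationary solutions of hyperbolic systems are treated in [2]. The Ornstein–Uhlenbeck process on a stratified group with a dilation drift is studied in [14], and the area drift of a non-reversible chain in [13]. The singular perturbation method is that of [12].

Section 2 states the problem and constructs the group. Section 3 formulates the limit theorems. Section 4 establishes the properties of the normed procedure and proves the theorems.

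## 2. Problem formulation

The procedure is the solution of

$$\frac{du}{dt}=a(t)\,C\big(u,x(t/\varepsilon^2)\big),\qquad t\ge t_0>0,\quad u\in R^d, \tag{1}$$

with a given initial point. Here $\varepsilon>0$ is fixed and $t\to\infty$. Three assumptions hold throughout.

**A1.** $x(t)$ is a Markov jump process on a standard Borel space $X$, with bounded intensity, generator $Q$, stationary distribution $\pi$ and any initial law. It is uniformly ergodic: $\|e^{tQ}-\Pi\|\to0$ on bounded functions, where $\Pi\varphi=\int\varphi\,d\pi$.

**A2.** $C(u,x)$ is measurable in $x$. Each point of $R^d$ has a complex neighbourhood to which all $C(\cdot,x)$ extend holomorphically, with a bound independent of $x$. For finite $X$ this is just real analyticity.

**A3.** The gain is positive and $C^1$, $(1/a(t))'\to\kappa\in[0,\infty)$, and $a(t)=O(t^{-\gamma})$ for some $\gamma>0$. Thus $\kappa=1/a$ for the gain $a/t$, and $\kappa=0$ for $at^{-\gamma}$ with $0<\gamma<1$.

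The potential $R=\int_0^\infty(e^{tQ}-\Pi)dt$ is bounded, and $QR=\Pi-I$. Put $C(u)=\Pi C(u,\cdot)$ and $\tilde C(u,x)=C(u,x)-C(u)$. The letter $K$ denotes constants that may change from line to line.

We use the time $s=\int_{t_0}^ta(t')dt'$ and the scale $\sigma_s=\varepsilon\sqrt{a(t)}$. Then (1) becomes

$$\dot u_s=C(u_s)+\tilde C(u_s,x_s), \tag{2}$$

where $x_s$ has generator $\sigma_s^{-2}Q$ and filtration $\mathcal G_s$. By A3, $s\to\infty$, $\sigma_s=O(s^{-\gamma/2})$, and $\dot\sigma_s=-\frac12\kappa_s\sigma_s$ with $\kappa_s\to\kappa$. The averaged system is

$$\dot y=C(y). \tag{3}$$

A *root* is a zero of $C(\cdot)$.

**The group.** Vector fields are regarded as derivations, and $[V,W]=VW-WV$. For $\varphi\in L^1(\pi)$ put $C_\varphi=\int\varphi(x)\tilde C(\cdot,x)\pi(dx)$. Let $\mathcal B_1$ be the linear span of the fields $(\operatorname{ad}C)^kC_\varphi$, $k\ge0$, and let $\mathcal B_{j+1}$ be the span of $[\mathcal B_1,\mathcal B_j]$. The elements of $\mathcal B_j$ are called *brackets of weight $j$*.

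Fix $v\in R^d$, and let $\mathfrak m$ be the maximal ideal of the ring of analytic germs at $v$. Let $\mathcal F_j$ be the module over this ring generated by the brackets of weight at most $j$, with $\mathcal F_0=0$. The Jacobi and Leibniz identities give $[\mathcal F_i,\mathcal F_j]\subset\mathcal F_{i+j}$ and $[C,\mathcal F_j]\subset\mathcal F_j$. Put

$$\mathfrak g(v)=\bigoplus_{j\ge1}\mathfrak g_j,\qquad \mathfrak g_j=\mathcal F_j/(\mathcal F_{j-1}+\mathfrak m\mathcal F_j). \tag{4}$$

The ring is Noetherian, so $\mathfrak g(v)$ is finite-dimensional. Since $[fV,W]=f[V,W]-(Wf)V$, the bracket descends to the quotients. Hence $\mathfrak g(v)$ is a graded nilpotent Lie algebra generated by $\mathfrak g_1$. With the Campbell–Hausdorff product $*$ it is a *Carnot group*. Let $J$ be the derivation equal to $j$ on the layer $\mathfrak g_j$, let $\delta_\sigma=\sigma^J$, and let $\ell_\eta$ be the left-invariant field equal to $\eta$ at $0$.

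If $v$ is a root, then $\operatorname{ad}C$ induces a derivation $B$ that preserves the layers. We call the root *non-resonant* if

$$D=D(v)=\tfrac{\kappa}{2}J-B \tag{5}$$

has no eigenvalue on the imaginary axis. For the gain $a/t$ this says that $2a\operatorname{Re}\lambda\ne j$ for every eigenvalue $\lambda$ of $B$ on $\mathfrak g_j$. At most $\dim\mathfrak g(v)$ values of $a$ are excluded.

A list of brackets $V_1,\dots,V_N$ of weights $w_1,\dots,w_N$ is a *frame at $v$* if their classes form a basis of $\mathfrak g(v)$. A frame identifies $\mathfrak g(v)$ with $R^N$. We write $V_\xi=\sum\xi_\alpha V_\alpha$, $r=\max w_\alpha$, and $\exp(V)y$ for the time-one flow of $V$ from $y$.

**The limit process.** By Lemma 5 below, $\tilde C(\cdot,x)\in\mathcal F_1$ for $\pi$-almost all $x$. Let $g(x)\in\mathfrak g_1$ be its class at the root $v$. The Ornstein–Uhlenbeck operator of the root is

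$$\mathbf L\varphi(\zeta)=\langle D\zeta,\nabla\varphi(\zeta)\rangle+\int_X\pi(dx)\,\ell_{g(x)}\ell_{Rg(x)}\varphi(\zeta). \tag{6}$$

It is the generator of

$$d\zeta=\big(D\zeta+\ell_\beta(\zeta)\big)ds+\sum_i\ell_{h_i}(\zeta)\circ dW_i, \tag{7}$$

where $\beta=\frac12\Pi[g,Rg]$, $h_i\in\mathfrak g_1$, and $\sum h_i\otimes h_i=\Pi(g\otimes Rg+Rg\otimes g)$. We take $W$ to be a two-sided Brownian motion. The maps $e^{sD}$ are automorphisms, so the flow of (7) has the form

$$\Phi_{s,s'}(\zeta)=\big(e^{(s'-s)D}\zeta\big)*\Phi_{s,s'}(0). \tag{8}$$

For a non-resonant root this flow has exactly one trajectory $\zeta^v(s)$, $s\in R$, that is bounded in probability (Lemma 9). This trajectory is our limit process.

## 3. Limit laws of the procedure

Fix a list $V_1,\dots,V_N$ and a Borel set $Z$ of non-resonant roots at each of which the list is a frame. Let $\Omega_Z$ be the event that $u_s$ converges to a point $u_\infty\in Z$. By Lemma 5, countably many such sets cover all non-resonant roots.

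**Theorem 1.** *(Limit law). Assume A1–A3. Almost surely on $\Omega_Z$ there are a random solution $y_s\to u_\infty$ of the averaged system (3) and a continuous random path $\zeta(s)\in R^N$ with the following properties.*

*(i) For all large $s$,*

$$u_s=\exp\Big(\sum_{\alpha=1}^N\sigma_s^{w_\alpha}\zeta_\alpha(s)V_\alpha\Big)y_s, \tag{9}$$

*and $|\zeta(s)|=o(s^\theta)$ for every $\theta>0$.*

*(ii) For every event $\Omega'\subset\Omega_Z$ of positive probability, under $P(\cdot\mid\Omega')$,*

$$\big(u_\infty,\zeta(S+\cdot)\big)\Rightarrow\big(u_\infty,\zeta^{u_\infty}\big),\qquad S\to\infty, \tag{10}$$

*in $R^d\times C(R,R^N)$. Given $u_\infty=v$, the second component on the right has the law of $\zeta^v$.*

*(iii) The process $\zeta^v$ is stationary, and $\zeta^v(0)$ has all moments and a density on $\mathfrak g(v)$.*

The next theorem shows that no analytic function of the procedure hides a smaller scale. Put $Y_\alpha=\sigma^{w_\alpha}V_\alpha$ and

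$$\|f\|_{\sigma,y}=\sum_{i=0}^n\ \sum_{\alpha_1,\dots,\alpha_i}\big|Y_{\alpha_1}\cdots Y_{\alpha_i}f(y)\big|.$$

**Theorem 2.** *(Exact order). Assume A1–A3, let $Z$ be bounded, and let $f$ be real analytic on $R^d$. Then there is a non-random $n$ such that*

$$\lim_{K\to\infty}\limsup_{s\to\infty}P\Big(\Omega_Z\setminus\big\{K^{-1}\|f\|_{\sigma_s,y_s}\le|f(u_s)|\le K\|f\|_{\sigma_s,y_s}\big\}\Big)=0 .$$

The following two corollaries are also under A1–A3. Convergence on an event is understood as in (10).

**Corollary 3.** *On $\Omega_Z$, the vector $\sigma_s^{-1}(u_s-y_s)$ converges to $\sum_{w_\alpha=1}\zeta^{u_\infty}_\alpha(0)V_\alpha(u_\infty)$, which is Gaussian given $u_\infty$.*

*In particular, let $d=1$ and $a(t)=a/t$. Let $v$ be a root with $\rho^2=2\Pi\big(C(v,\cdot)RC(v,\cdot)\big)>0$, and let $c=-C'(v)$ be any real number with $2ac\ne1$. Then on $\{u_s\to v\}$*

$$\frac{\sqrt t}{\varepsilon}(u_s-y_s)\Rightarrow N\Big(0,\frac{a^2\rho^2}{|2ac-1|}\Big).$$

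For $2ac>1$ one may replace $y_s$ by $v$, which gives the stationary law in [5].

**Corollary 4.** *Let $v\in Z$, and let $f$ be analytic near $v$. Suppose that*

$$f\big(\exp(V_{\delta_\sigma\zeta})v\big)=f(v)+\sigma^kp(\zeta)+O(\sigma^{k+1}),\qquad k\ge1,\quad p\not\equiv0,$$

*and that all eigenvalues of $-C'(v)$ have real part greater than $k\kappa/2$. Then on $\{u_s\to v\}$*

$$\sigma_s^{-k}\big(f(u_s)-f(v)\big)\Rightarrow p\big(\zeta^v(0)\big),$$

*and the limit has a density.*

**Remark 3.1.** The trajectory $y_s$ may depend on the whole switching path. Likewise, if $D$ has expanding directions, $\zeta^v(s)$ depends on the future of $W$. This is how small gains and degenerate roots enter the same formula.

**Remark 3.2.** Every Carnot group, with every layer-preserving derivation $D$ that has no eigenvalue on the imaginary axis, occurs in Theorem 1 with $P(\Omega_Z)=1$.

To see this, take $\kappa$ so large that the spectrum of $B=\frac\kappa2J-D$ lies in the open right half-plane. Take a finite irreducible chain and a centred function $g:X\to\mathfrak g_1$ whose values span $\mathfrak g_1$. On $R^d=\mathfrak g$ put $C(u,x)=-Bu+\ell_{g(x)}(u)$ and $a(t)=1/(\kappa t)$. Since $[C,\ell_\eta]=\ell_{B\eta}$, the root $0$ has the prescribed group and derivation. The first layer of $u_s$ tends to $0$ by the averaging estimate in the proof of Lemma 7(b). Each further layer solves a stable linear equation whose forcing tends to $0$ with the preceding layers.

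**Remark 3.3.** Let $x=\pm1$ be a telegraph process, $a(t)=a/t$, and

$$C(u,x)=(x-u_1,\ u_1^2-3u_2).$$

At the origin, $\partial_1$, $u_1\partial_2$, $\partial_2$ is a frame with weights $1,1,2$. So this planar procedure has the three-dimensional Heisenberg group. The resonant gains are $a=\frac12,\frac13,\frac14$. For $a>1$, Corollary 4 gives

$$\sigma_s^{-2}u_2\Rightarrow\zeta_3(0)+\tfrac12\zeta_1(0)\zeta_2(0)=\int_{-\infty}^0e^{(3-1/a)s}\zeta_1(s)^2ds,$$

where $\zeta=\zeta^0$. The second coordinate thus has order $1/t$ and a non-Gaussian limit.

## 4. Properties of the normed procedure

**Lemma 5.** *Let $V_1,\dots,V_N$ be a frame at $v$. On a complex ball about $v$ there are bounded holomorphic maps $\mathbf c(u)$ (bilinear), $\mathbf b(u)$ (linear) and $g(u,x)\in\mathfrak g_1\otimes\mathbb C$, real for real $u$, such that*

$$[V_\xi,V_\eta](u)=V_{\mathbf c(u)(\xi,\eta)}(u),\qquad [C,V_\xi](u)=V_{\mathbf b(u)\xi}(u),\qquad \tilde C(u,x)=V_{g(u,x)}(u). \tag{11}$$

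*The last identity holds for $x$ outside a $\pi$-null set. The function $g$ is measurable and bounded uniformly in $x$, and $\Pi g=0$. The map $\mathbf c(u)$ sends $\mathfrak g_i\times\mathfrak g_j$ into the layers of weight at most $i+j$, and $\mathbf b(u)$ does not raise weights.*

*At a real point $v'$ of this ball, $\dim\mathfrak g(v')\le N$, with equality exactly when the list is a frame at $v'$.*

*Proof.* By Nakayama's lemma, $\mathcal F_j$ is generated by the $V_\alpha$ with $w_\alpha\le j$. This gives $\mathbf c$ and $\mathbf b$.

To construct $g$, let $O_n$ be the complex ball of radius $1/n$ about $v$, with $n$ large. Let $\mathcal H_n$ be the real Hilbert space of square-integrable holomorphic maps $O_n\to\mathfrak g_1\otimes\mathbb C$ that are real at real points. Let $E_n$ be the set of $\varphi\in L^1(\pi)$ such that $C_\varphi(u)=V_{h(u)}(u)$ on $O_n$ for some $h\in\mathcal H_n$ with $\|h\|\le n$.

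These sets are convex, symmetric, and closed by weak compactness. They cover $L^1(\pi)$, so by Baire's theorem one of them contains a ball about $0$. For that $n$, the solution $h$ of least norm is a bounded linear function of $\varphi$, and it vanishes for $\varphi=1$.

By the Dunford–Pettis theorem [7], a bounded operator from $L^1(\pi)$ to a separable Hilbert space is integration against a bounded measurable function. Call this function $g(\cdot,x)$. Then $\Pi g=0$, and the last identity in (11) holds for almost all $x$. Shrinking the ball makes $g$ uniformly bounded.

Finally, (11) shows by induction that every bracket of weight $j$ is, on the whole ball, a holomorphic combination of the $V_\alpha$ with $w_\alpha\le j$. So their classes span $\mathfrak g(v')$. □

Thus $\dim\mathfrak g(v)$ is upper semicontinuous, and on each of its level sets the property of being a frame is open. At a root $v'$ where the list is a frame, the top-weight parts of $\mathbf c(v')$ and $\mathbf b(v')$ are the Lie bracket and the derivation $B$. In particular $D(v')$ is continuous there. The covering assertion of Section 3 now follows from Lindelöf's theorem.

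The conclusions of both theorems pass to countable disjoint unions of events. We may therefore assume that $Z$ lies in an arbitrarily small real ball $O$ centred at a point $v_0\in Z$.

The stationary switching process almost surely never visits a given $\pi$-null set, because its holding times are positive. By uniform ergodicity, $x_s$ almost surely avoids the exceptional set of Lemma 5 for all large $s$.

Give the coordinate $\zeta_\alpha$ the weight $w_\alpha$. Let $m(\zeta)$ be the column of all monomials of weight at most $r$, including $1$. On such columns, $J$ denotes the diagonal matrix of weights.

**Lemma 6.** *There are functions $F(u,\xi)$ and $H(u,\xi)$, analytic near $(v_0,0)$, with the following properties as long as $u_s$ is near $v_0$ and $x_s$ is not exceptional.*

*(a) If $\xi$ is a small solution of*

$$\dot\xi=F(u_s,\xi)+H(u_s,\xi)\,g(u_s,x_s), \tag{12}$$

*then $y_s=\exp(-V_{\xi(s)})u_s$ solves (3).*

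*(b) Put $\zeta=\delta_{\sigma_s}^{-1}\xi$ and $z=m(\zeta)$. While $\sigma_s(1+|\zeta|)$ is small,*

$$\dot z=\Big(\sigma_s^{-1}A_{-1}(u_s,x_s)+A_0(u_s,x_s)+\tfrac12\kappa_sJ\Big)z+O\big(\sigma_s(1+|\zeta|)^{r+1}\big). \tag{13}$$

*The matrices $A_j$ are analytic in $u$ and bounded uniformly in $x$. A row of weight $w$ of $A_j$ has nonzero entries only in columns of weight $w+j$. Moreover $\Pi A_{-1}=0$, and for $v\in Z$*

$$A_{-1}(v,x)\,m=\ell_{g(v,x)}m,\qquad \Big(\Pi A_0(v,\cdot)+\tfrac\kappa2J\Big)m=\langle D(v)\zeta,\nabla\rangle m. \tag{14}$$

*Proof.* (a) Let $\phi_\tau=\exp(\tau V_\xi)$ and $L_\tau\eta=((\phi_\tau)_*V_\eta)(u)$. We use the identity $\frac d{d\tau}(\phi_\tau)_*W=-(\phi_\tau)_*[V_\xi,W]$. With (11) it gives $L_\tau=L_0M_\tau$, where

$$\frac{dM_\tau}{d\tau}=-M_\tau\,\mathbf c(\phi_{-\tau}u)(\xi,\cdot),\qquad M_0=I .$$

For $y=\phi_{-1}u$, the same identity gives

$$d\phi_1(y)\,C(y)=C(u)+L_0\int_0^1M_\tau\,\mathbf b(\phi_{-\tau}u)\xi\,d\tau .$$

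Differentiating $u=\exp(V_\xi)y$ in $s$, we obtain

$$\dot u=d\phi_1(y)\,\dot y+L_0\int_0^1M_\tau\,d\tau\;\dot\xi .$$

Also $\dot u=C(u)+L_0g$ by (2) and (11). Hence (12) implies $\dot y=C(y)$ if we put

$$H=\Big(\int_0^1M_\tau\,d\tau\Big)^{-1},\qquad F=-H\int_0^1M_\tau\,\mathbf b(\phi_{-\tau}u)\xi\,d\tau .$$

(b) By the weight restrictions in Lemma 5, the maps $\delta_\sigma^{-1}\mathbf c(u)(\delta_\sigma\zeta,\delta_\sigma\,\cdot)$ and $\delta_\sigma^{-1}\mathbf b(u)\delta_\sigma$ are polynomial in $\sigma$. Therefore

$$F^\sigma=\delta_\sigma^{-1}F(u,\delta_\sigma\zeta),\qquad H^\sigma=\delta_\sigma^{-1}H(u,\delta_\sigma\zeta)\delta_\sigma$$

are analytic at $\sigma=0$. Since $g\in\mathfrak g_1$, equation (12) becomes

$$\dot\zeta=\sigma^{-1}H^\sigma g+F^\sigma+\tfrac12\kappa_sJ\zeta .$$

It follows that the derivative along (12) of a monomial of weight $w$ in $\xi$ is an analytic function whose Taylor series contains only weights $w-1$ and higher. The terms of weights $w-1$ and $w$ define $A_{-1}$ and $A_0$, for $w\le r$. At $\xi=\delta_\sigma\zeta$ the remaining terms are $O(\sigma^{w+1}(1+|\zeta|)^{w+1})$, by Cauchy's estimates. Division by $\sigma^w$ gives (13).

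All dependence on $x$ is linear in $g$, and only $Hg$ contributes to $A_{-1}$. So $\Pi A_{-1}=0$, and only $F^0$ contributes to $\Pi A_0$. At $\sigma=0$ and $u=v$, the rescaled $M_\tau$ equals $e^{-\tau\operatorname{ad}\zeta}$. Hence $F^0=-B\zeta$ and

$$H^0\eta=\frac{\operatorname{ad}\zeta}{1-e^{-\operatorname{ad}\zeta}}\,\eta=\ell_\eta(\zeta).$$

This proves (14). □

Choose a smooth cutoff $\chi$ equal to $1$ near the closure of $O$ and supported in a slightly larger ball. Put $\bar u_s=v_0+\chi(u_s)(u_s-v_0)$, with $\bar u_s=v_0$ after a possible explosion. This process is adapted and uniformly Lipschitz. On $\Omega_Z$ it equals $u_s$ for large $s$.

Let $U(s',s)$ be the propagator of the linear part of (13), with $\bar u_s$ in place of $u_s$. It is block triangular with respect to the weights. Put

$$\Lambda_S=\sup_{s,s'\in[S,S+1]}|U(s',s)| .$$

The fields in (7) do not raise the weights of polynomials. So the flow (8) also has a matrix, defined by $m\circ\Phi_{s,s'}=\bar U(s',s)m$.

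**Lemma 7.** *(a) $\sup_SE\Lambda_S^p<\infty$ for all $p$. Hence almost surely $\Lambda_S=o(S^\theta)$ for every $\theta>0$.*

*(b) Almost surely on $\Omega_Z$, the diagonal blocks of $U(k+1,k)$ converge to those of the matrix of $m\mapsto m\circ e^{D(u_\infty)}$.*

*(c) Let $\Omega'\subset\Omega_Z$ have positive probability, and let $\Theta_S$ be a tight family of $\mathcal G_S$-measurable random elements of a Polish space. Under $P(\cdot\mid\Omega')$, the triples $(u_\infty,\Theta_S,U(S+\cdot,S))$ are tight as $S\to\infty$, the last component being taken in the space of continuous paths on $[0,\infty)$. In any limit point $(v,\Theta,\bar U)$, conditionally on $(v,\Theta)$, the path $\bar U$ has the law of the matrix of the flow (8) for the root $v$.*

*Proof.* (a) For $G(u,x)$ bounded together with its gradient in $u$, Dynkin's formula reads

$$dG(\bar u_s,x_s)=\big(\sigma_s^{-2}QG+O(1)\big)ds+d\mathcal M_s. \tag{15}$$

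Here $\mathcal M$ is a compensated sum of bounded jumps with intensity at most $K\sigma_s^{-2}$. Take $G=RA_{-1}$, $U=U(\cdot,S)$ and $U^*=(I+\sigma G)U$. The terms of order $\sigma^{-1}$ cancel, leaving

$$dU^*=O(1)\,U\,ds+\sigma\,d\mathcal M\,U .$$

For $p\ge2$, the Burkholder–Rosenthal inequality bounds the $p$th moment of the maximum of the last integral, over an interval of length $h\le1$, by

$$K\big(h^{p/2}+\sigma^{p-2}h\big)\,E\sup|U|^p .$$

For large $S$ we have $|U|\le2|U^*|$. Absorbing this term for small $h$ and iterating, we bound $E\sup|U|^p$ on bounded intervals, uniformly in $S$. The transposed inverse of $U$ solves an equation of the same kind. This proves the moment bound, and the Borel–Cantelli lemma gives the growth bound.

The same formula gives $E|U(s+h,S)-U(s,S)|^4\le Kh^2$ for $h\ge\sigma_S^2$. For $h\le\sigma_S^2$ this estimate follows directly from $|\dot U|\le K\sigma^{-1}|U|$. Kolmogorov's criterion now gives the tightness in (c).

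(b) The diagonal blocks solve a linear equation with the bounded coefficient $A_0+\frac12\kappa_sJ$. Multiply (15) by $\sigma_s^2$, with $G=RA_0$, and integrate. This shows that

$$\sup_{k\le s\le k+1}\Big|\int_k^s(A_0-\Pi A_0)(\bar u_{s'},x_{s'})\,ds'\Big|$$

is $O(\sigma_k)$ in every $L^p$. Since $\sigma_k=O(k^{-\gamma/2})$, it tends to $0$ almost surely. Integration by parts, Gronwall's inequality and (14) give (b).

(c) Let $\mathcal A_j(u,x)$ be the linear vector field $U\mapsto A_j(u,x)U$, and let $\mathcal J$ be the field $U\mapsto JU$. For a smooth compactly supported function $\varphi$ of matrices, the singular perturbation problem is solved by

$$\varphi+\sigma R\mathcal A_{-1}\varphi+\sigma^2R(\mathcal A_{-1}R\mathcal A_{-1}+\mathcal A_0)\varphi .$$

Put $\mathcal L(u)=\Pi(\mathcal A_{-1}R\mathcal A_{-1}+\mathcal A_0)+\frac\kappa2\mathcal J$. Dynkin's formula for the perturbed function shows that the process

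$$\mathcal N_S(h)=\varphi(U(S+h,S))-\int_0^h\mathcal L(\bar u_{S+h'})\varphi(U(S+h',S))\,dh'$$

differs from a martingale by $o(1)$, uniformly on bounded intervals. It is also bounded on such intervals.

Let $\psi$ be bounded and continuous. By Lévy's theorem, $1_{\Omega'}\psi(u_\infty)$ differs by $o(1)$ in $L^1$ from its conditional expectation given $\mathcal G_S$. Hence, for $h<h'$ and uniformly bounded $\mathcal G_{S+h}$-measurable variables $\Xi_S$,

$$E\big[1_{\Omega'}\psi(u_\infty)\,\Xi_S\,(\mathcal N_S(h')-\mathcal N_S(h))\big]\to0 .$$

On $\Omega'$ we have $\bar u_s\to u_\infty$. So in the limit, given $(v,\Theta)$, the process $\bar U$ solves the martingale problem for $\mathcal L(v)$. This is the problem of a linear stochastic equation, and it is well posed.

To identify the equation, assign the field $U\mapsto AU$ to each polynomial field $W$ with $Wm=Am$. This assignment is a Lie algebra homomorphism. By (14) and (6), $\mathcal L(v)$ is therefore the generator of the matrix of the flow of (7). □

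Denote by $\zeta^{(j)}$ the component of $\zeta$ in the $j$th layer.

**Lemma 8.** *Let $T$ be an invertible matrix that preserves the layers and has no eigenvalue of modulus one. Then there are $\varrho,\vartheta>0$ and $K,q\ge1$ with the following property.*

*Let $k$ range over $\mathbb Z$ or over $k\ge k_0$, and let $\Lambda_k\ge1$ grow at most polynomially. Let $p_k$ be continuous maps of the form*

$$p_k(\zeta)^{(j)}=T_k\zeta^{(j)}+p_{k,j}(\zeta^{(1)},\dots,\zeta^{(j-1)}),$$

*where $T_k$ preserves the layers, $|T_k-T|\le\varrho$, and $|p_{k,j}(\cdot)|\le\Lambda_k(1+|\cdot|)^r$. Then for every sequence $e$ with $|e_k|\le1$, the recursion $\zeta_{k+1}=p_k(\zeta_k)+e_k$ has a solution $\zeta(e)$ that is continuous in $e$ for the product topology and satisfies*

$$|\zeta_k(e)|\le K\lambda_k^q,\qquad \lambda_k=\sup_le^{-\vartheta|k-l|}\Lambda_l . \tag{16}$$

*Proof.* Let $P^-$ and $P^+$ be the spectral projections on the contracting and expanding subspaces of $T$. Put $\Gamma(k)=T^kP^-$ for $k\ge0$ and $\Gamma(k)=-T^kP^+$ for $k<0$. Then $|\Gamma(k)|\le Ke^{-2\vartheta_0|k|}$ for some $\vartheta_0>0$, and $(\Gamma f)_k=\sum_l\Gamma(k-l-1)f_l$ solves $\zeta_{k+1}=T\zeta_k+f_k$.

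Put $q_1=1$, $q_{j+1}=1+rq_j$, $q=q_r$ and $\vartheta=\vartheta_0/q$. We have $\lambda_l\le e^{\vartheta|k-l|}\lambda_k$. So in each of the norms $\sup_k|f_k|\lambda_k^{-q_j}$, the operator $\Gamma$ has norm at most some $K_0$ depending only on $T$. Take $\varrho=1/(2K_0)$. The equations

$$\zeta^{(j)}=\Gamma\big((T_k-T)\zeta^{(j)}_k+p_{k,j}+e^{(j)}_k\big)$$

are solved successively for $j=1,\dots,r$ by Neumann series, and give $|\zeta_k^{(j)}|\le K\lambda_k^{q_j}$. Continuity follows by dominated convergence. □

If the $\Lambda_k$ are random with all moments bounded uniformly in $k$, then so are the $\lambda_k$, because $\lambda_k^p\le\sum_le^{-p\vartheta|k-l|}\Lambda_l^p$.

**Lemma 9.** *Let $v$ be a non-resonant root. Then $\Phi_{0,1}(0)$ has a density. The flow (8) has a unique trajectory $\zeta^v(s)$, $s\in R$, that is bounded in probability, even among trajectories depending on additional randomness. This trajectory is stationary, and $\zeta^v(0)$ has all moments and a density.*

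*Proof. Existence and uniqueness.* The maps $\Phi_{k,k+1}$ have the form required in Lemma 8, with $T_k=T=e^D$. Their coefficients are identically distributed and have all moments. Apply that lemma on $\mathbb Z$ with $e=0$, and interpolate by the flow. This gives a trajectory with uniformly bounded moments that is a measurable function of the flow.

For two trajectories $\zeta,\zeta'$, formula (8) shows that $\Delta(s)=\zeta(s)*\zeta'(s)^{-1}$ equals $e^{sD}\Delta(0)$. If $\Delta(0)\ne0$, then $|\Delta(s)|\to\infty$ in at least one time direction. This proves uniqueness. Stationarity follows, since the law of the flow is invariant under shifts.

*The density of $\Phi_{0,1}(0)$.* For a linear form $l$ on $\mathfrak g_1$, put $\psi=l(g)$ and $\varphi=R\psi$. If $Q(x,dx')$ is the jump kernel, then

$$\sum_il(h_i)^2=-2\Pi(\varphi\,Q\varphi)=\int\pi(dx)\,Q(x,dx')\,(\varphi(x')-\varphi(x))^2 .$$

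If this vanishes, then $\psi=-Q\varphi=0$ almost everywhere. Hence the span of the $h_i$ contains the classes of all $C_\varphi$.

The bracket of the drift in (7) with $\ell_\eta$ is $\ell_{-D\eta+[\beta,\eta]}$. Let $\mathfrak h$ be the smallest subalgebra that contains the $h_i$ and is invariant under $\eta\mapsto-D\eta+[\beta,\eta]$. Its projection to $\mathfrak g_1=\mathfrak g/[\mathfrak g,\mathfrak g]$ is $B$-invariant and contains the classes of the $C_\varphi$. By the definition of $\mathcal B_1$, this projection is all of $\mathfrak g_1$. Since $\mathfrak g$ is nilpotent, $\mathfrak h=\mathfrak g$.

So the noise fields of (7) and their iterated brackets with the noise and drift fields span every tangent space. By Hörmander's theorem [11], $\eta=\Phi_{0,1}(0)$ has a density.

*The density of $\zeta^v(0)$.* Let $\mathfrak g^+$ and $\mathfrak g^-$ be the expanding and contracting subspaces of $e^D$. Since $D$ is a derivation, they are subalgebras, and hence subgroups.

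Replace the increments of $W$ on $[0,1]$ by an independent copy, and let $\zeta'$ be the resulting stationary trajectory. It is independent of $\eta$. The process $\Delta=\zeta^v*(\zeta')^{-1}$ is bounded in probability and evolves by $e^{sD}$ outside $[0,1]$. Therefore $\Delta(0)\in\mathfrak g^+$ and $\Delta(1)\in\mathfrak g^-$. By (8),

$$\big(e^D\Delta(0)\big)^{-1}*\Delta(1)=\big(e^D\zeta'(0)\big)*\eta*\zeta'(1)^{-1}.$$

Given $\zeta'$, the right side has a density. The left side is the image of $(\Delta(0),\Delta(1))$ under a smooth map $\mathfrak g^+\times\mathfrak g^-\to\mathfrak g$ between spaces of equal dimension. Such a map sends null sets to null sets. Hence, given $\zeta'$, the variables $\Delta(0)$ and $\Delta(1)$ have densities on $\mathfrak g^+$ and $\mathfrak g^-$.

Let $\mu$ be the common law of $\zeta^v(0)=\Delta(0)*\zeta'(0)$ and $\zeta^v(1)=\Delta(1)*\zeta'(1)$. Translation is continuous in $L^1$. The first representation therefore shows that the left translate $h*\mu$ tends to $\mu$ in total variation as $h\to0$ in $\mathfrak g^+$. The second shows the same in $\mathfrak g^-$.

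By the inverse function theorem, every small $h\in\mathfrak g$ is a product of small elements of $\mathfrak g^+$ and $\mathfrak g^-$. So $h*\mu\to\mu$ as $h\to0$ in $\mathfrak g$. Thus $\mu$ is a total variation limit of its convolutions with continuous densities, and is absolutely continuous. □

**Proof of Theorem 1.** Part (iii) is contained in Lemma 9. Take $T=e^{D(v_0)}$ in Lemma 8. We may assume $O$ so small that $|e^{D(v)}-T|\le\varrho/2$ on $Z$. In Steps 1 and 2 we fix a point of $\Omega_Z$ outside a null set, and consider only large times.

*Step 1. One unit of time.* Start (12) at time $S$ with $|\zeta(S)|\le\lambda$, where $\lambda\ge\Lambda_S$. Put $q'=1+(r+1)^2$. We claim that, if $\sigma_S\lambda^{q'}$ is small, the solution exists on $[S,S+1]$ and satisfies

$$|\zeta(s)|\le K_1\lambda^{r+1},\qquad \big|m(\zeta(s))-U(s,S)\,m(\zeta(S))\big|\le K\sigma_S\lambda^{q'}. \tag{17}$$

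Choose $K_1$ so that $|U(s,S)m(\zeta(S))|+1<K_1\lambda^{r+1}$. As long as the first inequality holds, (13) and variation of constants give the second. When its right side is at most $1$, the second inequality makes the first one strict. The claim follows by continuity.

*Step 2. Construction of $\zeta$ and $y$.* Let $\Psi_k$ be the map $\zeta(k)\mapsto\zeta(k+1)$ defined by (12). Let $p_k(\zeta)$ consist of the entries of $U(k+1,k)m(\zeta)$ that correspond to the monomials $\zeta_1,\dots,\zeta_N$.

A monomial of weight at most $j$ is either a coordinate of the $j$th layer or a function of the lower layers. By triangularity and Lemma 7(a),(b), the maps $p_k$ therefore satisfy the assumptions of Lemma 8 for $k\ge k_0$, with $\Lambda_k$ multiplied by a constant. Here $k_0$ is random and finite.

We have $\lambda_k=o(k^\theta)$ for every $\theta>0$, whereas $\sigma_k=O(k^{-\gamma/2})$. By (16) and (17), after increasing $k_0$, the map

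$$e\longmapsto\big(\Psi_k(\zeta_k(e))-p_k(\zeta_k(e))\big)_{k\ge k_0}$$

is a continuous map of the compact convex set $\prod_k\{|e_k|\le1\}$ into itself. By the Schauder–Tychonoff theorem it has a fixed point. The fixed points form the zero set of a function that is continuous in $e$ and measurable in the sample point, so one can be selected measurably.

For this fixed point, $\zeta_{k+1}=\Psi_k(\zeta_k)$. We obtain a solution of (12) on $[k_0,\infty)$, which we extend to earlier times by keeping $\zeta$ constant. It satisfies

$$|\zeta(s)|\le K\lambda_k^{q(r+1)},\qquad k\le s\le k+1,\quad k\ge k_0. \tag{18}$$

Thus $|\zeta(s)|=o(s^\theta)$ and $\xi(s)\to0$. Lemma 6(a) gives (9), with $y_s\to u_\infty$. This proves (i).

*Step 3. The limit.* Work under $P(\cdot\mid\Omega')$. By (18), $\zeta(S)$ is bounded in probability as $S\to\infty$. By (13), (i) and Lemma 7(a), almost surely

$$m(\zeta(S+h))=U(S+h,S)\,m(\zeta(S))+o(1),$$

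locally uniformly in $h\in R$.

Apply Lemma 7(c) from the initial times $S-1,S-2,\dots$. The triples $(u_\infty,\zeta(S+\cdot),U(S+\cdot,S))$ are then tight, with paths on the whole line. In any limit point $(v,\bar\zeta,\bar U)$, given $v$, the last component is the matrix of a two-sided flow (8), and $\bar\zeta$ is a trajectory of that flow. Moreover,

$$P(|\bar\zeta(h)|>K)\le\limsup_{S\to\infty}P(|\zeta(S)|>K\mid\Omega')$$

for every $h$. So $\bar\zeta$ is bounded in probability. The uniqueness argument of Lemma 9 gives $\bar\zeta=\zeta^v$, which proves (ii). □

**Proof of Theorem 2.** At each point $(0,v)$ with $v$ in the closure of $Z$, consider the ideal of analytic germs in $(\sigma,u)$ generated by all $Y_{\alpha_1}\cdots Y_{\alpha_i}f$. It is generated by those with $i\le n(v)$. The relations expressing the products of length $n(v)+1$ hold on a neighbourhood. Differentiating them gives relations for all longer products on the same neighbourhood. By compactness, one $n$ works near the whole closure of $Z$.

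Now localize as before. The column $\mathbf f$ of all products with $i\le n$ satisfies $Y_\alpha\mathbf f=E_\alpha\mathbf f$ with bounded holomorphic matrices $E_\alpha$. Put $Y_\eta=\sum\eta_\alpha Y_\alpha$. For complex $\eta$ with $\sigma|\eta|$ small, Gronwall's inequality gives

$$e^{-K|\eta|}\|f\|_{\sigma,y}\le\|f\|_{\sigma,\exp(Y_\eta)y}\le e^{K|\eta|}\|f\|_{\sigma,y}. \tag{19}$$

Together with (9) and the tightness of $\zeta(s)$, this proves the upper bound.

For the lower bound, let $y'_S$ be the time-one image of $u_{S-1}$ under (3). Solve (12) from $\xi=0$ at time $S-1$. By Lemma 6(a) and (17), on $\Omega_Z$ and for large $S$,

$$u_S=\exp(Y_{\eta_S})y'_S,\qquad m(\eta_S)=U(S,S-1)m(0)+o(1),$$

where $\sigma=\sigma_S$. By (19), the sizes of $f$ at $y_S$, $u_S$ and $y'_S$ agree up to factors bounded in probability. If they vanish, there is nothing to prove. Otherwise put

$$f_S(\eta)=f\big(\exp(Y_\eta)y'_S\big)\big/\|f\|_{\sigma_S,y'_S}.$$

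Set $f_S=1$ if the denominator vanishes, or if $y'_S$ is undefined or outside $O$. Cut the function off continuously where $|\eta|$ is a small multiple of $1/\sigma_S$. Then $f_S$ is a $\mathcal G_{S-1}$-measurable element of $C(R^N)$.

By (19) and Montel's theorem, these functions lie in a non-random precompact family. All their limits as $S\to\infty$ are restrictions of entire functions.

No such limit is identically zero. Indeed, the derivatives of $f(\exp(Y_\eta)y)$ at $\eta=0$ are the symmetrized products of the $Y_\alpha$ applied to $f$. By Lemma 5, $[Y_\alpha,Y_{\alpha'}]$ is a combination of $Y_1,\dots,Y_N$ with coefficients analytic in $(\sigma,u)$. By induction on the length, each product is then a combination of symmetrized products of no greater length, with bounded coefficients. Hence the $n$-jet of $f_S$ at $0$ has norm at least $1/K$.

Apply Lemma 7(c) with $\Theta_{S-1}=f_S$. In any limit point $(v,\bar f,\bar\eta)$ of $(u_\infty,f_S,\eta_S)$, the conditional law of $\bar\eta$ given $(v,\bar f)$ is that of $\Phi_{0,1}(0)$. This law has a density by Lemma 9. The real zero set of $\bar f$ is Lebesgue null, so $\bar f(\bar\eta)\ne0$ almost surely. Thus $1/|f_S(\eta_S)|$ is bounded in probability, which is the lower bound. □

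**Proof of the corollaries.** By (9),

$$\sigma_s^{-1}(u_s-y_s)=\sum_{w_\alpha=1}\zeta_\alpha(s)V_\alpha(u_\infty)+o(1)$$

in probability. The first layer of (7) is a linear equation with additive noise, so its stationary solution is Gaussian.

If $d=1$ and $\rho^2>0$, then $\mathcal F_1$ contains all germs of vector fields. Hence $\mathfrak g=R$, $B=c$ and $D=\frac1{2a}-c$. The variance of the limit is $\rho^2/(2|D|)$, and $\sigma_s^2=\varepsilon^2a/t$. This proves Corollary 3.

Under the assumptions of Corollary 4, $|y_s-v|=O(e^{-\lambda s})$ for some $\lambda>k\kappa/2$. Since $\sigma_s=e^{-(\kappa/2+o(1))s}$, we have $y_s-v=o(\sigma_s^k)$. So $y_s$ may be replaced by $v$ in (9), and (10) gives the limit. The polynomial $p$ is nonzero and homogeneous of weight $k\ge1$, hence non-constant. Such a polynomial maps an absolutely continuous law to an absolutely continuous law. □

## 5. Conclusion

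Under A1–A3, and on the event of convergence to a non-resonant root, the procedure is given exactly by (9). Its two ingredients are a trajectory of the averaged system and an asymptotically stationary Ornstein–Uhlenbeck process on the Carnot group (4). For the gain $a/t$, the $j$th layer of the group carries fluctuations of order $t^{-j/2}$.

For analytic regression functions, the assumptions of [5] on the noise variance, the slope and the size of the gain are thus replaced by the single condition that (5) has no eigenvalue on the imaginary axis.

Resonant roots are not covered; in the discrete theory logarithmic factors appear at the critical gain already in dimension one [20]. Convergence of the procedure is not asserted in general. The proof uses analyticity to obtain finitely many brackets, and continuous time to obtain the exact identity (9). Merely smooth regression functions and the discrete procedure require separate treatment.
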